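# APPROXIMATION SCHEMES FOR PERIODIC DEBLURRING BY TIKHONOV REGULARIZED STRUCTURED TOTAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nonconvex regularized structured total least squares (RSTLS) problem of deblurring a $d$-dimensional array of $n$ pixels whose point spread function is uncertain in a box of arbitrary radius $q$. The boundary conditions are periodic, and the regularizer is the squared norm of an invertible convolution. Suppose that an optimal correction of the blur has operator norm at most a fixed multiple of the regularization level. We prove that, for fixed $d$, $\varepsilon$, and $\beta$, a point within a factor $1+\varepsilon$ of the global minimum can be found in $O(n\log n)$ operations for all radii outside a data-dependent set of density at most $\beta$. For $d=1$, every radius can be treated in $n^{1+o(1)}$ operations. For $d=2$ we show that some radii are harder than the others: relative accuracy $1/\mathrm{polylog}(n)$, which is reached in quasi-polynomial time at most radii, is NP-hard at certain radii. We also give a method for all radii, without symmetry constraints, whose cost for images is exponential in $q$ rather than $q^2$, up to logarithmic factors. At inverse polynomial accuracy this is optimal under the exponential time hypothesis.

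**Key words.** regularized structured total least squares, image deblurring, global optimization, approximation scheme, fast multipole method, hardness of approximation

**AMS subject classifications.** 90C26, 65F22, 68W25, 68Q17

## 1. Introduction

This paper is concerned with the global solution of the deblurring problem

$$
\min_{x,y}\Big\{\Psi(x,y):=\lambda\|Lx\|^2+\frac1{\sigma_w^2}\|(A+E(y))x-b\|^2+\frac1{\sigma_e^2}\|y\|^2\Big\}. \tag{1}
$$

Here $b$ is an observed $d$-dimensional array of $n$ pixels, $A$ and $L$ are periodic convolutions, and $L$ is invertible. The matrix $E(y)$ is the periodic convolution with an unknown correction $y$ of the point spread function (PSF). This correction is supported in the window $\{-q,\dots,q\}^d$ and may be required to have symmetries.

Problem (1) is the Tikhonov case of the RSTLS model of Beck, Sabach, and Teboulle [4], with the boundary conditions and type of structure used in their experiments. Their alternating semiproximal method, SPA, converges to a critical point, but the value of that point is not compared with the global minimum. A grid search over $y$ does provide such a comparison, at a cost exponential in the number $p\le(2q+1)^d$ of unknown PSF entries.

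Our objective is to remove this exponential dependence on $p$. The relevant parameter turns out to be a number $\kappa$, which is essentially the ratio between a bound on $\|E(y)\|$ at a minimizer and the regularization level. For fixed $d$ we prove the following.

* **Any dimension.** A point within a factor $1+\varepsilon$ of the minimum can be found in $O(n\log n)+n\exp((\kappa/\varepsilon\beta)^{O(1)})$ operations, unless $q$ belongs to a data-dependent set $\mathcal E$ with $\sum_{q\in\mathcal E}1/q\le\beta$.
* **Every radius.** If the only symmetries imposed are sign changes of coordinates, then $O(n\log n)+n\exp(O(q^{d-1}\log^3(\kappa\log(2q+1)/\varepsilon)))$ operations suffice for every $q$. For $d=1$ and fixed $\kappa$ and $\varepsilon$, this is $n^{1+o(1)}$.
* **Lower bounds for images.** For $d=2$, the running time of the first result cannot be achieved for all $q$ unless NP has quasi-polynomial algorithms. The factor $q$ in the second result cannot be replaced by a smaller power under the exponential time hypothesis (ETH).

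The algorithms use enumeration and have very large constants. They determine what is possible for (1) and are not proposed as practical solvers. Nonsmooth regularizers and other boundary conditions are not covered.

**Outline of the paper.** Section 2 discusses earlier work and formulates the model. The first two results are proved in sections 3 and 4, and the lower bounds in section 5. The appendix lists the classical facts that we use. The letter $C$ denotes positive constants that depend only on $d$.

## 2. Structured deblurring: Approaches and model

### 2.1. Motivation

The usual approaches to RSTLS are local. They include the Gauss–Newton-type method of Pruessner and O'Leary [17], SPA [4], and variable projection [10]. On the global side, Cifuentes [9] gave a semidefinite relaxation of structured total least squares that is exact at low noise.

The closest result to ours is due to Beck, Ben-Tal, and Kanzow [3]. When the perturbation ranges over *all* periodic convolutions, the problem separates over the frequencies, and they solve it globally. A window destroys this separation, because the eigenvalues of $E(y)$ must then be the values of a single trigonometric polynomial of degree $q$.

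We will show that the resulting coupling is essentially local in frequency, apart from the effect of the edge of the window. To exploit this we borrow several ideas. Section 3 uses the shifting technique of Baker [2] and Hochbaum and Maass [13]. Section 4 combines the fast multipole method [12], applied to trigonometric interpolation as in [11], with dynamic programming over a shifted dissection as in Arora [1]. The choice of shifts follows Chan [8]; see also [7] for discretization of polynomial problems of small treewidth. The use of a routing network in section 5 comes from probabilistically checkable proofs [16].

### 2.2. The problem model

*Assumption 1.*

(i) The arrays $x$ and $b$ are real and indexed by $(\mathbb Z/N\mathbb Z)^d$, and $n=N^d$. The matrices $A$ and $L$ are real periodic convolutions, $L$ is invertible, and $\lambda,\sigma_w,\sigma_e>0$.

(ii) We have $q\ge1$ and $M:=2q+1\le N$. A group $\mathcal G$ of $d\times d$ signed permutation matrices is given. The variable $y$ ranges over the space $Y_q$ of real $\mathcal G$-invariant arrays supported in $\{-q,\dots,q\}^d$.

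An orthonormal basis of $Y_q$ supplies the structure matrices of [4]. For $d=q=2$ and the full group, $Y_q$ is the six-dimensional space of kernels used there.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $t\in\mathbb T$, let $|t|\in[0,\pi]$ be its distance to $0$, and for $\omega\in\mathbb T^d$ let $|\omega|=\max_i|\omega_i|$. Write $\Omega_N\subset\mathbb T^d$ for the grid of mesh $2\pi/N$. The eigenvalues of $E(y)$ are the values on $\Omega_N$ of $\hat y(\omega)=\sum_jy_je^{-\mathrm i j\cdot\omega}$.

Let $a_\omega$ and $\ell_\omega$ be the eigenvalues of $A$ and $L$, and let $b_\omega$ be the unitary Fourier transform of $b$. Minimizing over $x$ one frequency at a time gives

$$
J(y):=\min_x\Psi(x,y)=\sum_{\omega\in\Omega_N}f_\omega(\hat y(\omega))+\frac{\|y\|^2}{\sigma_e^2},\qquad f_\omega(v)=\frac{c_\omega}{\alpha_\omega^2+|a_\omega+v|^2},
$$

where $c_\omega=\lambda|\ell_\omega b_\omega|^2$ and $\alpha_\omega=\sigma_w\sqrt\lambda\,|\ell_\omega|$. The minimizing $x$ costs $O(n\log n)$ operations, so it is enough to find $y$.

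We call $\alpha=\min_\omega\alpha_\omega$ the *regularization level*. The function $(\alpha_\omega^2+|a_\omega+v|^2)^{1/2}$ is 1-Lipschitz in $v$ and is at least $\alpha$. Hence

$$
f_\omega(v')\le(1+|v-v'|/\alpha)^2f_\omega(v)\qquad\forall\,v,v'\in\mathbb C. \tag{2}
$$

Given $\Gamma>0$, define

$$
\operatorname{val}(q,\Gamma)=\min\{J(y):y\in Y_q,\ \|E(y)\|\le\Gamma\},\qquad \kappa=2+\Gamma/\alpha .
$$

Our algorithms receive $\Gamma$, return a point of $Y_q$, and are compared with $\operatorname{val}$. The returned point need not obey the bound $\Gamma$, which is not a constraint of (1).

*Remark* 1. If some global minimizer satisfies $\|E(y)\|\le\Gamma$, then $\operatorname{val}(q,\Gamma)$ is the global minimum of (1). This always holds for $\Gamma_0=M^{d/2}\sigma_e\|b\|/\sigma_w$, since $\Psi(0,0)=\|b\|^2/\sigma_w^2$. If the nominal PSF is nonnegative with unit sum, then $\Gamma=2$ already includes every corrected PSF of the same kind. For this choice, $\kappa$ depends only on $\alpha$.

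In the proofs of sections 3 and 4 we rescale $y$ so that $\alpha=1$. We count real arithmetic operations, including elementary functions and rounding. The algorithms do not rely on exact arithmetic: they minimize sums of nonnegative terms, and relative errors $O(\varepsilon)$ in these terms only change $\varepsilon$ by a constant factor.

### 2.3. Sampling

Call $s:\Omega_M\to\mathbb C$ *admissible* if $s(-\theta)=\overline{s(\theta)}$ and $s(g\theta)=s(\theta)$ for all $g\in\mathcal G$. Put $\|s\|^2=M^{-d}\sum_\theta|s(\theta)|^2$. Then $y\mapsto\hat y|_{\Omega_M}$ is an isometry from $Y_q$ onto the admissible arrays.

Let $[v]_\delta$ be obtained by rounding the real and imaginary parts of $v$ toward zero to multiples of $\delta$. This operation preserves admissibility, does not increase the modulus, and has error at most $2\delta$.

For $1\le q'\le q$, define

$$
K(\omega)=\prod_{i=1}^dk(\omega_i),\qquad k(t)=\frac{\sin\frac{(q+q'+1)t}2\,\sin\frac{(q-q'+1)t}2}{(q-q'+1)\sin^2\frac t2},
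$$

and $(\mathcal Ks)(\omega)=M^{-d}\sum_{\theta\in\Omega_M}K(\omega-\theta)s(\theta)$.

**Lemma 2.** *Let $M'\ge M$.*

(i) *If $s$ is admissible, then $\mathcal Ks=\hat y$ for some $y\in Y_q$ with $\|y\|\le\|s\|$.*

(ii) *If $y\in Y_{q'}$, then $\hat y(\omega)=M'^{-d}\sum_{\theta\in\Omega_{M'}}K(\omega-\theta)\hat y(\theta)$.*

(iii) *If $0<\eta<1$ and $q-q'+1\ge\eta q$, then*
$$M'^{-d}\sum_{\theta\in\Omega_{M'}}|K(\omega-\theta)|\,(1+q|\omega-\theta|)^{1/2}\le(C/\eta)^d.$$

(iv) *If $q'=q$, then $M'^{-d}\sum_{\theta\in\Omega_{M'}}|K(\omega-\theta)|\le(C\log M)^d$.*

*Proof.* The Fourier coefficients of $k$ form an even trapezoid. They lie in $[0,1]$, equal $1$ for $|j|\le q'$, and vanish for $|j|>q$. This gives (i). It also gives (ii), because $q+q'<M'$ excludes aliasing. In case (iii) we have $|k(t)|\le C\eta^{-1}q(1+q|t|)^{-2}$, and in case (iv) we have $|k(t)|\le Cq(1+q|t|)^{-1}$. Summing in each coordinate proves both estimates. □

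## 3. An approximation scheme in any dimension

### 3.1. The algorithm

We cut the frequency domain into patches of diameter proportional to $1/q$, up to symmetry, and force the samples of $\hat y$ to decay toward the cuts. The patches can then be optimized independently.

Fix $\varepsilon,\eta\in(0,1)$ and $q'=\lceil(1-\eta)q\rceil$. Let $\Lambda\ge1$ be the bound in Lemma 2(iii), and set

$$
\tau=\frac\varepsilon{20},\quad B=\Lambda\kappa,\quad\delta=\frac\tau{2\Lambda},\quad\rho=\Big(\frac{\Lambda B}\tau\Big)^2,\quad r=\frac\rho q,\quad P=\Big\lceil\frac{d\kappa^4}\tau\Big\rceil .
$$

For a shift $j\in\{0,\dots,P-1\}$, define the cutoff

$$
\chi(\omega)=\min\Big\{1,\ \frac1r\min_i\operatorname{dist}\big(|\omega_i|,\,2r(j+P\mathbb Z)\big)\Big\}.
$$

Two points of $\mathbb T^d$ belong to the same *patch* if they produce the same multiset of integers $\lfloor(|\omega_i|-2rj)/(2rP)\rfloor$, $i=1,\dots,d$. The cutoff and the patches are invariant under all signed permutations.

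A *candidate* is an admissible $s$ with values in $\delta(\mathbb Z+\mathrm i\mathbb Z)$ and $|s|\le B\chi$. Let $u_s(\omega)$ be the sum defining $(\mathcal Ks)(\omega)$, restricted to those $\theta$ that lie in the patch of $\omega$.

> **Algorithm PATCH**
>
> (1) Choose the shift $j$ that minimizes $\sum_{\omega\in\Omega_N:\,\chi(\omega)<1}f_\omega(0)$.
>
> (2) By enumeration in each patch separately, find a candidate $s$ that minimizes
> $$\tilde J(s)=\sum_{\omega\in\Omega_N}f_\omega(u_s(\omega))+\|s\|^2/\sigma_e^2 .$$
>
> (3) Return the $y\in Y_q$ with $\hat y=\mathcal Ks$, together with the corresponding $x$.

### 3.2. Global guarantees

**Theorem 3** (comparison with a slightly smaller window). *Under Assumption 1, Algorithm PATCH returns $y\in Y_q$ such that*
$$J(y)\le(1+\varepsilon)\operatorname{val}(\lceil(1-\eta)q\rceil,\Gamma).$$
*It uses $O(n\log n)+n\exp((\kappa/\varepsilon\eta)^C)$ operations.*

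*Proof. Step 1. The cost.* Admissibility only relates samples in the same patch. Thus both the candidate set and $\tilde J$ separate over the patches. A patch contains at most $C(\rho P)^d$ points of $\Omega_M$, and each sample has at most $(3B/\delta)^2$ values. Evaluating one $u_s(\omega)$ takes $C(\rho P)^d$ operations. Summation over the patches, together with the fast Fourier transforms, gives the stated cost.

*Step 2. Decoupling.* If $\omega$ and $\theta$ lie in different patches, then for some $i$ a point of $2r(j+P\mathbb Z)$ lies between $|\omega_i|$ and $|\theta_i|$. Therefore
$$\chi(\theta)\le\min\{1,|\omega-\theta|/r\}\le(q|\omega-\theta|/\rho)^{1/2}.$$
By Lemma 2(iii), every candidate satisfies

$$
|\mathcal Ks-u_s|\le B\Lambda\rho^{-1/2}=\tau. \tag{3}
$$

By (2) and Lemma 2(i), the output obeys $J(y)\le(1+\tau)^2\min\tilde J$.

*Step 3. A good candidate.* Let $y^*$ attain $\operatorname{val}(q',\Gamma)$. Lemma 2(ii)–(iii) with $M'=N$ gives $|\hat y^*|\le B$ on $\mathbb T^d$. Hence $s^*=[\chi\hat y^*]_\delta$ is a candidate, and $\|s^*\|\le\|y^*\|$.

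For all $\omega$ and $\theta$ we have $|\chi(\theta)-\chi(\omega)|\le(q|\omega-\theta|/\rho)^{1/2}$. Using Lemma 2(ii) with $M'=M$, we obtain
$$|\mathcal Ks^*-\chi\hat y^*|\le2\delta\Lambda+B\Lambda\rho^{-1/2}=2\tau .$$
With (3), this yields $|u_{s^*}-\chi\hat y^*|\le3\tau$.

Each $\omega$ has $\chi(\omega)<1$ for at most $d$ of the $P$ shifts. The choice of $j$ and two applications of (2) give
$$
\sum_{\chi(\omega)<1}f_\omega(\chi(\omega)\hat y^*(\omega))\le\frac{d\kappa^2}P\sum_\omega f_\omega(0)\le\frac{d\kappa^4}PJ(y^*)\le\tau J(y^*).
$$
It follows that $\tilde J(s^*)\le(1+3\tau)^2(1+\tau)J(y^*)$. Combining this with Step 2, we get $J(y)\le e^{9\tau}J(y^*)\le(1+\varepsilon)J(y^*)$. □

The optimal value can decrease by a factor of at most $\kappa^2$ as the window grows. Consequently, shrinking the window slightly is almost always harmless.

**Theorem 4** (approximation scheme). *Fix all the data in Assumption 1 except $q$, and let $\Gamma>0$ and $\varepsilon,\beta\in(0,1)$. There is a set $\mathcal E$ of radii with $\sum_{q\in\mathcal E}1/q\le\beta$ such that, for every $q\le(N-1)/2$ outside $\mathcal E$, one can compute $y\in Y_q$ with*
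$$J(y)\le(1+\varepsilon)\operatorname{val}(q,\Gamma)$$
*in $O(n\log n)+n\exp((\kappa/\varepsilon\beta)^C)$ operations. In particular, for every $Q$, at most $\beta Q$ of the radii $1,\dots,Q$ are excluded.*

*Proof.* If $b=0$, return $y=0$. Otherwise run PATCH with accuracy $\varepsilon/4$ and $\eta=\beta\varepsilon/(16\log\kappa)$.

The function $\phi(t)=\log\operatorname{val}(t,\Gamma)$ is nonincreasing. By (2), $J(0)/\kappa^2\le\operatorname{val}(t,\Gamma)\le J(0)$, so its total decrease is at most $2\log\kappa$. The difference $\phi(t-1)-\phi(t)$ contributes to $\phi(q')-\phi(q)$ only if $t\le q\le(t-1)/(1-\eta)$. The sum of $1/q$ over these $q$ is at most $2\eta$. Hence
$$\sum_q\frac{\phi(q')-\phi(q)}q\le4\eta\log\kappa=\frac{\beta\varepsilon}4 .$$
Let $\mathcal E=\{q:\phi(q')-\phi(q)>\varepsilon/4\}$. Then $\sum_{q\in\mathcal E}1/q\le\beta$. Outside $\mathcal E$, Theorem 3 gives the factor $(1+\varepsilon/4)e^{\varepsilon/4}\le1+\varepsilon$. □

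## 4. An algorithm for every window

When $q'=q$, the kernel $k$ is the Dirichlet kernel, whose tails cannot be neglected. We compress these tails instead.

**Theorem 5.** *Suppose that Assumption 1 holds and that $\mathcal G$ consists of diagonal matrices, as it always does for $d=1$. For every $q$, $\Gamma>0$, and $\varepsilon\in(0,1)$, one can compute $y\in Y_q$ with $J(y)\le(1+\varepsilon)\operatorname{val}(q,\Gamma)$ in*
$$O(n\log n)+n\exp\Big(CM^{d-1}\log^3\frac{\kappa\log M}\varepsilon\Big)$$
*operations.*

*Proof.* Put $m=\log(\kappa\log M/\varepsilon)$ and $q'=q$. Let $\Lambda\ge1$ be the bound in Lemma 2(iv), and again set $\tau=\varepsilon/20$, $B=\Lambda\kappa$, and $\delta=\tau/(2\Lambda)$. Candidates are now the admissible $s$ with values in $\delta(\mathbb Z+\mathrm i\mathbb Z)$ and $|s|\le B$. All candidates satisfy $|\mathcal Ks|\le\Lambda B$. If $y^*$ attains $\operatorname{val}(q,\Gamma)$, then $s^*=[\hat y^*]_\delta$ is a candidate, with

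$$
|\mathcal Ks^*-\hat y^*|\le\tau,\qquad\|s^*\|\le\|y^*\|. \tag{4}
$$

*Step 1. A shifted tree.* Let $l_*=\lceil\log_2M\rceil$ and $\Delta_l=2\pi2^{-l}$. Let $P$ be the least odd integer with $P\ge l_*\kappa^2(1+\Lambda B)^2/\tau$, and put $h=\lceil\log_2(8P)\rceil=O(m)$.

For a shift $j\in\{0,\dots,P-1\}$, the grid of level $l$ is $-\pi j/P+\Delta_l\mathbb Z$. The *cells* of level $l$ are the nonempty intersections of its half-open intervals with $[0,\pi]$, indexed consecutively. The cells of levels $0,\dots,l_*$ form a tree with root $[0,\pi]$.

Call $\omega\in\Omega_N$ *bad* if, for some $1\le l\le l_*$, the distance from $|\omega_1|$ to the grid of level $l$ is less than $\Delta_l/(2P)$. Otherwise call it *good*. Since $P$ is odd, the numbers $j2^{l-1}/P$ are distinct modulo $1$. Thus each level makes $\omega$ bad for at most one shift. We choose $j$ so that $\sum_{\rm bad}f_\omega(0)\le(l_*/P)\sum_\omega f_\omega(0)$. By (2), every candidate then satisfies

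$$
\sum_{\omega\ \rm bad}f_\omega(\mathcal Ks(\omega))\le\tau J(y^*). \tag{5}
$$

For a cell $I$ of level $l$, let $\mathcal N(I)$ consist of the cells of level $l$ whose index differs from that of $I$ by at most $3$ and which share with $I$ an ancestor of level at least $l-h$. If $\omega$ is good and $|\omega_1|\in I$, the ancestor condition is automatic. Indeed, its failure would give $l-h\ge1$ and a grid point of level $l-h$ within distance $3\Delta_l<\Delta_{l-h}/(2P)$ of $|\omega_1|$.

*Step 2. Evaluation with few digits.* Write $\theta=(\theta_1,\theta')$. To compute $\mathcal Ks(\omega)$ within $\tau$, it suffices to compute, for every $\theta'$, the sum

$$
M^{-1}\sum_{\theta_1}k(\omega_1-\theta_1)s(\theta_1,\theta') \tag{6}
$$

within $\tau/\Lambda$. Put $t=|\omega_1|$ and $\vartheta=|\theta_1|$. Each leaf contains at most one value of $\vartheta$. We evaluate directly the terms for which $\vartheta$ lies in the leaf of $t$ or in an adjacent leaf.

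For the remaining terms, use $k(v)=(e^{\mathrm i(q+1)v}-e^{-\mathrm iqv})g(v)$, where $g(v)=1/(e^{\mathrm iv}-1)$. Their contribution to (6) is a combination, with known coefficients of modulus one, of four sums

$$
M^{-1}\sum_\vartheta g(\pm t\pm\vartheta)z(\vartheta). \tag{7}
$$

Here $|z(\vartheta)|\le B$, and $z(\vartheta)$ is determined by the samples with $|\theta_1|=\vartheta$. Over all $\theta'$ and both signs of $\omega_1$, there are $8M^{d-1}$ such sums. We treat each of them as follows.

Say that a cell $I'$ *acts on* a cell $I$ of the same level if their indices differ by at least $2$ and those of their parents differ by at most $1$. Every $\vartheta$ in (7) lies in exactly one cell that acts on a cell $I\ni t$. For good $\omega$, this acting cell belongs to $\mathcal N(I)$.

Let $\xi_I\in[-1,1]$ be the affine coordinate on the closure of $I$, with $\xi_I=0$ if $I$ is a point. The coordinate of a parent has the form $a\xi_I+a'$ with $|a|+|a'|\le1$. This substitution does not increase the $\ell_1$-norm of the coefficients of a polynomial.

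Suppose that $I'$ acts on $I$ at level $l$. For $t\in I$ and $\vartheta\in I'$, we have $\operatorname{dist}(\pm t\pm\vartheta,2\pi\mathbb Z)\ge|t-\vartheta|\ge\Delta_l$. For complex coordinates with $|\xi_I|,|\xi_{I'}|\le3/2$, the real part of $\pm t\pm\vartheta$ remains at distance at least $\Delta_l/2$ from $2\pi\mathbb Z$. Hence $|g|\le C/\Delta_l$ there, and Cauchy's estimate gives
$$
\Delta_l\,g(\pm t\pm\vartheta)=\sum_{a,b\ge0}g_{ab}^{I,I'}\xi_I^a\xi_{I'}^b,\qquad|g_{ab}^{I,I'}|\le C(2/3)^{a+b}.
$$

For $0\le b<R$, introduce the moments $\mu_b(I)=(M\Delta_l)^{-1}\sum_{\vartheta\in I}z(\vartheta)\xi_I(\vartheta)^b$. They are computed from the leaves upward. A parent moment is half the sum, over its children, of combinations of their moments with coefficients of $\ell_1$-norm at most $1$. Since $M\Delta_{l_*}>\pi$, all moments have modulus at most $B$.

Next, starting with zero at the root, compute downward the polynomials

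$$
U_I=U_{\mathrm{parent}(I)}+\sum_{\substack{I'\in\mathcal N(I)\\ I'\text{ acts on }I}}\ \sum_{a,b<R}g_{ab}^{I,I'}\mu_b(I')\,\xi_I^a . \tag{8}
$$

In both recursions, we round each new moment and coefficient by $[\,\cdot\,]_{\delta'}$. The computed moments are bounded by $B$ and have errors at most $Cl_*\delta'$. The computed polynomials have coefficient norm at most $Cl_*B$. For good $\omega$, the leaf polynomial approximates (7) within
$$Cl_*\big(B(2/3)^R+l_*\delta'+R\delta'\big).$$
This is at most $\tau/(4\Lambda)$ for suitable $R=O(m)$ and $\log(1/\delta')=O(m)$. We have thus defined numbers $u_s(\omega)$ with $|u_s(\omega)-\mathcal Ks(\omega)|\le\tau$ for all good $\omega$.

*Step 3. Dynamic programming.* We minimize
$$\tilde J(s)=\sum_{\omega\ \rm good}f_\omega(u_s(\omega))+\|s\|^2/\sigma_e^2$$
over the candidates. Attach to each cell one variable that records all its rounded moments and polynomials. At a leaf $I$, this variable also records the samples with $|\theta_1|\in I$. Each variable has $\exp(O(M^{d-1}m^2))$ possible values. We impose the rounded recursions as constraints. Since $\mathcal G$ is diagonal, admissibility is a constraint on individual leaves.

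For a cell $I_0$ of level $l$, define its *bag* as follows. It contains the descendants of $I_0$, including $I_0$, of levels $l'\le l+h$ whose grid intervals are within distance $7\Delta_{l'}$ of an endpoint or the midpoint of the grid interval of $I_0$. Each bag has $O(h)$ elements. We check the two hypotheses of (F1) in the appendix.

First, suppose that $I$ is in the bag of $I_0$, and let $I_1$ be an intermediate ancestor. The endpoints and midpoint associated with $I_0$ are not interior to the grid interval of $I_1$. Hence an endpoint of the latter is at least as close to $I$, and $I$ belongs to the bag of $I_1$. The bags containing $I$ therefore form a path.

Second, a moment recursion involves a cell and its children, which lie in one bag. The recursion (8), and the cost of a good frequency in a leaf $I$, involve only $\mathcal N(I)$ and the parent of $I$. Let $I_0$ be the lowest common ancestor of these cells. Its level is at most $h$ smaller than that of $I$. Either $I_0$ is the parent of $I$, or the midpoint of its grid interval separates two members of $\mathcal N(I)$. In both cases its bag contains all these cells.

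There are $O(M)$ cells. By (F1), the minimization takes $n\exp(O(M^{d-1}m^3))$ operations, which also covers the choice of shift.

*Step 4. The error.* Return $y$ with $\hat y=\mathcal Ks$, where $s$ minimizes $\tilde J$. From (2), (4), and (5),
$$
J(y)\le(1+\tau)^2\tilde J(s^*)+\tau J(y^*)\le\big((1+\tau)^2(1+2\tau)^2+\tau\big)J(y^*)\le(1+\varepsilon)J(y^*).\qquad\square
$$

*Remark* 6. Let $d=1$. For fixed $\kappa$ and $\varepsilon$, the cost is $n^{1+o(1)}$. Taking $\Gamma=\Gamma_0$ from Remark 1 removes every assumption on the minimizer. The cost is then $\exp(O(\log^3n))$ whenever $\sigma_e\|b\|/(\sigma_w\alpha)$ and $1/\varepsilon$ are polynomially bounded in $n$.

## 5. Lower bounds for images

In this section $d=2$, $\mathcal G$ is trivial, $L=I$, $\lambda=\sigma_w=1$, and $\Gamma=2$, so that $\kappa=4$. The data are rational, with $O(\log n)$ bits per entry. As Assumption 1 permits, the kernel of $A$ is not confined to the window.

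**Theorem 7.** *There is a constant $c>0$ such that the following hold for these instances and a rational threshold $T>0$.*

(i) *It is NP-hard to distinguish $\operatorname{val}(q,2)\le T$ from $\min_{Y_q}J>(1+(\log n)^{-c})T$.*

(ii) *It is NP-hard to distinguish $\operatorname{val}(q,2)\le T$ from $\min_{Y_{2q}}J>(1+n^{-c})T$. Under ETH, this cannot be done in time $2^{o(q)}n^{O(1)}$.*

At accuracy $(\log n)^{-c}$, the cost in Theorem 4 is quasi-polynomial. Part (i) therefore shows that this cost cannot be achieved at every radius unless NP has quasi-polynomial algorithms. Part (ii) shows that Theorem 5 has the optimal power of $q$ for images under ETH. It also excludes polynomial dependence on $1/\varepsilon$ in Theorem 3, unless P = NP. We leave open whether images admit an approximation scheme for all radii with a worse dependence on $\varepsilon$.

### 5.1. Methodology: Cosine objectives

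Identify $\mathbb C$ with the Euclidean plane. A *cosine objective* is a function
$$
\Phi(y)=\mu\|y\|^2+\sum_{t=1}^{k}w_t\big(1\pm\cos\langle\xi_t,\hat y(\omega_t)\rangle\big),
$$
where $0<\mu\le1$, $w_t\ge0$, $|\xi_t|\le10$, and $\omega_t\in\mathbb T^2$. Put $W=1+\sum_t w_t$. In our applications $\mu$ is a fixed rational number, and the other parameters are given by rational numbers or rational multiples of $\pi$.

**Lemma 8.** *Let $Z\ge\max\{2,q,k,W,1/\mu\}$ be an integer. In time polynomial in $Z$, one can construct an instance with $5Z\le N\le Z^C$ and a number $0\le J_0\le CW\log Z$ such that*
$$
\big|\min\{J(y)-J_0,Z\}-\min\{\Phi(y),Z\}\big|\le1/Z\qquad\forall\,y\in Y_{2q}.
$$

*Proof.* Let $R=(C'Z)^8$, where $C'$ is a sufficiently large integer constant. Using $1/(1+|z|^2)=\int_0^\infty e^{-s(1+|z|^2)}ds$, we obtain
$$
\psi(\xi):=\int_{\mathbb C}\frac{e^{-|z|^2/R^2}\cos\langle\xi,z\rangle}{1+|z|^2}\,dz=\int_0^\infty\frac{\pi e^{-s}}{s+R^{-2}}\exp\Big(\frac{-|\xi|^2}{4(s+R^{-2})}\Big)ds .
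$$
Thus $1/C\le\psi(\xi)\le\psi(0)\le C\log R$ for $|\xi|\le10$. For $|v|\le V$ with $1\le V\le R$,

$$
\frac1{\psi(\xi)}\int_{\mathbb C}\frac{e^{-|a|^2/R^2}(1\pm\cos\langle\xi,a\rangle)}{1+|v-a|^2}\,da=\frac{\psi(0)}{\psi(\xi)}\pm\cos\langle\xi,v\rangle+O\Big(\frac{V\log R}R\Big). \tag{9}
$$

To see this, substitute $a=v+z$ and use
$$|e^{-|v+z|^2/R^2}-e^{-|z|^2/R^2}|\le C(V/R)e^{-|z|^2/4R^2}.$$

The gradient in $a$ of the integrand in (9) is at most $Ce^{-|a|^2/2R^2}/(1+|v-a|^2)$. Hence (9) remains valid for the Riemann sum of mesh $1/R$ over $|a|\le R^2$. For the $t$th term of $\Phi$, this sum has the form $\sum_a\rho_{t,a}/(1+|v-a|^2)$, with $O(R^6)$ nonnegative weights.

Take $N=R^8$. Assign to every pair $(t,a)$ a frequency $\omega\in\Omega_N$ within distance $O(kR^6/N)$ of $\omega_t$. A greedy choice makes all assigned frequencies and their negatives distinct. Set $a_\omega=-a$ and $b_\omega=(w_t\rho_{t,a}/2)^{1/2}$, use the conjugate values at $-\omega$, and use zero at all other frequencies. This defines real $A$ and $b$. Finally, put
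$$\sigma_e^{-2}=\mu,\qquad J_0=\sum_tw_t\big(\psi(0)/\psi(\xi_t)-1\big).$$

If $\mu\|y\|^2\ge J_0+Z$, both minima in the statement equal $Z$. Otherwise $|\hat y|\le(4q+1)\|y\|\le V:=CZ^2\sqrt{\log R}$. By Bernstein's inequality and (2), moving each assigned frequency to $\omega_t$ changes its term by a relative amount $O(qVk/R^2)$. Together with (9), this gives
$$
|J(y)-J_0-\Phi(y)|\le CW\log R\,\Big(\frac VR+\frac{qVk}{R^2}\Big)\le\frac1{2Z}.
$$
Rounding $A$, $b$, and $J_0$ to $O(\log Z)$ bits adds at most $1/(2Z)$, uniformly in $y$, by (2) and the bound $f_\omega\le c_\omega$. □

We will store information in $\operatorname{Re}\hat y$ along horizontal lines and in $\operatorname{Im}\hat y$ along vertical lines. Let $\Theta=(2\pi/q)\mathbb Z\cap(0,\pi)$, and write $D=\operatorname{Re}\hat y-\operatorname{Im}\hat y$.

**Lemma 9.** *For $\theta\in\Theta$, let $r_\theta$ and $\tilde r_\theta$ be real trigonometric polynomials of degree at most $q$, bounded in modulus by $1$. There is $y\in Y_q$ such that $|\hat y|\le\sqrt2$, $\operatorname{Re}\hat y(t,\theta)=r_\theta(t)$, and $\operatorname{Im}\hat y(\theta,t)=\tilde r_\theta(t)$.*

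*Proof.* With the Fejér kernel $F_q$ of (T1), define
$$
\begin{aligned}
U_1(\omega)&=\sum_\theta\big[F_q(\omega_2-\theta)r_\theta(\omega_1)+F_q(\omega_2+\theta)r_\theta(-\omega_1)\big],\\
U_2(\omega)&=\sum_\theta\big[F_q(\omega_1-\theta)\tilde r_\theta(\omega_2)-F_q(\omega_1+\theta)\tilde r_\theta(-\omega_2)\big].
\end{aligned}
$$
These functions are bounded by $1$ and have the required restrictions. Since $U_1$ is even and $U_2$ is odd, $U_1+\mathrm iU_2$ has real Fourier coefficients. □

### 5.2. High accuracy

*Proof of Theorem* 7(ii). Take a graph with $S$ vertices and $e$ edges, where $S$ is large. Put $q=2S+2$ and $\theta_i=2\pi i/q$ for $1\le i\le S$. Let $t$ run over the grid of mesh $2\pi/(qS^4)$ in $\mathbb T$, and define
$$
\begin{aligned}
\Phi(y)={}&\tfrac1{20}\|y\|^2+S^8\sum_{i,t}\big[2-\cos(2\pi\operatorname{Re}\hat y(t,\theta_i))-\cos(2\pi\operatorname{Im}\hat y(\theta_i,t))\big]\\
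&+\sum_i\big[1-\cos\tfrac{2\pi}3D(\theta_i,\theta_i)\big]+\sum_{\text{edges }ij}\big[1+\cos\tfrac{2\pi}3D(\theta_i,\theta_j)\big].
\end{aligned}
$$
Given a proper coloring with colors $-1,0,1$, apply Lemma 9 to the corresponding constants. It gives $y\in Y_q$ with $\|E(y)\|\le2$ and $\Phi(y)\le e/2+1/10$.

Conversely, let $y\in Y_{2q}$ satisfy $\Phi(y)\le e/2+1$. Then $\|y\|=O(S)$, so $\hat y$ has Lipschitz constant $O(S^3)$. Each real or imaginary part occurring in the first sum is within $O(S^{-3})$ of an integer. Consecutive values on a line differ by $O(S^{-2})$, so this integer is constant along each line.

Replacing the values by these integers changes the last two sums by $O(1/S)$. After the replacement, their total is at least $e/2+3/2$, unless the horizontal and vertical integers agree modulo $3$ and define a proper coloring. Thus the graph is 3-colorable.

Lemma 8, with $Z$ polynomial in $S$, converts this constant additive gap into a relative gap $n^{-c}$. Since $q=O(S)$ and $n=S^{O(1)}$, both claims follow from (F3). □

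### 5.3. Exceptional radii

In the preceding construction, a line can change its integer at a cost confined to a short interval. This is why the relative gap is small. We now use the edge of the window to make long segments rigid on average.

*Proof of Theorem* 7(i). We reduce from the gap problem (F4), with $S=2^m$ vertices, threshold $k_0\le3S/2$, and gap $\gamma$. All asymptotic notation refers to $m\to\infty$.

*Step 1. Rectangles.* Divide $[0,\pi)^2$ into $S\times S$ squares. For $z\in\{0,1\}^m$ and $0\le j\le m$, let $R(j,z)=I\times I'$, where $I$ and $I'$ are the dyadic subintervals of $[0,\pi)$ with binary addresses $z_1\cdots z_j$ and $z_m\cdots z_{j+1}$. Each such rectangle contains $S$ squares, and for fixed $j$ the rectangles are disjoint. If $z$ and $z'$ agree outside position $j+1$, then $R(j,z)$ and $R(j+1,z')$ share $S/2$ squares.

Identify the vertices with strings, and put $R_i=R(0,i)$. Split the edges greedily into five matchings. Apply (F2) to the permutation that exchanges the endpoints in each matching, and associate the string at position $l$ of a path with its rectangle for $j=\min\{l,2m-l\}$. After orienting each edge $e=(i,i')$, we obtain rectangles $R_{e,0},\dots,R_{e,2m}$. The first coincides with $R_i$, the last coincides with $R_{i'}$, and consecutive ones share $S/2$ squares.

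Regard all the $R_i$ and $R_{e,l}$ as distinct objects. They fall into $10m+6\le16m$ *layers*: one for the vertices, and one for each matching and position. Each layer consists of disjoint rectangles of one shape.

The following ordered pairs are called *links*: $(R,R)$ for every rectangle, $(R_i,R_{e,0})$, and $(R_{e,l},R_{e,l+1})$. The pairs $(R_{e,2m},R_{i'})$ are called *tests*. Each rectangle occurs in $O(1)$ links and tests.

*Step 2. Segments.* Let $H$ be the least power of two with $H\ge m^2$, and put
$$\varrho=H^4,\qquad q=2S(16mH+1).$$
The interior of each row of squares is crossed by $16mH$ lines $\omega_2=\theta\in\Theta$. Reserve one of them for each pair consisting of a layer and a residue modulo $H$. Do the same for the columns.

Let $R=I\times I'$, with $I=\pi2^{-j}[a,a+1)$. In each row of squares meeting $R$, give $R$ the horizontal *segment* $I\times\{\theta\}$ on the line reserved for its layer and for $a\bmod H$. Define its vertical segments in the same way, using $I'$. From now on we consider only lines that carry segments. There are at most $q$ of them.

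For every link or test $(R,R')$ and every common square, *mark* the point where the horizontal segment of $R$ crosses the vertical segment of $R'$. The marked points are distinct points of $\Theta^2$. There are $O(mS^2)$ of them, and a line has $O(1)$ of them in each square.

The segments on a given line have a common length $\pi2^{-j}$ and congruent indices. If $2^j\le H$, there is only one, and we put $\nu=0$. Otherwise put $\nu=2^{j+1}/H\le q/10$. In the latter case the segments have length $2\pi/(\nu H)$, and their left endpoints $t_I$ lie in some coset $t_0+(2\pi/\nu)\mathbb Z$. Associate with the line the function
$$g(t)=\cos((q-\nu)t+\nu t_0),$$
taking $t_0=0$ if $\nu=0$. It has $2(q-\nu)$ equispaced zeros, and on $\Theta$ it equals $\cos\nu(t-t_0)$.

*Step 3. Rigidity of a line.* We prove two claims. Norms of trigonometric polynomials refer to normalized measure on $\mathbb T$.

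(a) *Given $v_I\in\{0,1\}$ for each segment $I$ of a line, there is a real trigonometric polynomial $r$ of degree at most $q$, with $|r|\le1$, that vanishes at the zeros of $g$ and satisfies $|r-v_I|\le C/H$ on $I\cap\Theta$.*

If $\nu=0$, take $r=v_Ig$. Otherwise take $r=gU$, where $U(t)=\sum_Iv_IF_\nu(t-t_I)$. On $\Theta$, the function $r$ agrees with $\cos\nu(t-t_0)\,U(t)$. This polynomial has degree at most $2\nu$, is bounded by $1$, and equals $v_I$ at $t_I$. Bernstein's inequality proves (a).

(b) *Let $r$ be any real trigonometric polynomial of degree at most $q$, and let $\zeta$ be the mean of $|r|$ over the zeros of $g$. There are numbers $v_I$ such that*

$$
\sum_I\ \sum_{\text{marked }\theta\in I}|r(\theta)-v_I|\le C\big(q\zeta\log q+SH^{-2}\|r\|_1\big). \tag{10}
$$

Let $r_0$ be the interpolant (T4) of $r$ at the zeros of $g$. The kernel bound in (T4) gives $\|r_0\|_1\le C\zeta\log q$ and $\sum_\Theta|r_0|\le Cq\zeta\log q$. Polynomial division gives $r-r_0=gU$, with $U$ of degree at most $\nu$. If $\nu=0$, take $v_I=U$.

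If $\nu>0$, the frequencies of $2g^2U-U$ have modulus at least $2\nu$. By (T5), $\|U\|_1\le6\|r-r_0\|_1$. The polynomial $V(t)=\cos\nu(t-t_0)\,U(t)$ agrees with $r-r_0$ on $\Theta$. Take $v_I=V(t_I)$. Since the arcs $[t_I,t_I+2\pi/\nu)$ are disjoint, Bernstein's inequality yields
$$
\sum_I\max_I|V'|\le C(\nu\|V'\|_1+\|V''\|_1)\le C\nu^2\|V\|_1 .
$$
Each segment has $O(S|I|)$ marked points, and $\nu|I|=2\pi/H$. The sum of $|V(\theta)-v_I|$ over the marked points is therefore at most $CSH^{-2}\|V\|_1$. Together with the bounds on $r_0$ and $U$, this proves (10).

*Step 4. The objective.* On a horizontal line let $r$ be the restriction of $\operatorname{Re}\hat y$, and on a vertical line let it be the restriction of $\operatorname{Im}\hat y$. Define $\Phi=\frac\gamma{10}\|y\|^2+\Phi_1+\Phi_2+\Phi_3+\Phi_4$, where
$$
\begin{aligned}
\Phi_1&=\frac{\varrho^4}q\sum_{\rm lines}\ \operatorname*{mean}_{g(t)=0}\big[1-\cos(r(t)/\varrho)\big],&
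\Phi_2&=\frac{\varrho^2H}{S^2}\sum_{\rm links}\big[1-\cos(D/\varrho)\big],\\
\Phi_3&=\frac H{S^2}\sum_{(R_i,R_i)}\big[1-\cos(2\pi\operatorname{Re}\hat y)\big],&
\Phi_4&=\frac1{2S^2}\sum_{\rm tests}\big[1+\cos(\pi D)\big].
\end{aligned}
$$
The last three sums run over the marked points of the indicated pairs. This is a cosine objective with $S^{O(1)}$ terms and total weight $W\le m^C$.

*Step 5. A good cut gives a small value.* Suppose that a bipartition $(z_i)$, with $z_i\in\{0,1\}$, leaves at most $k_0$ edges uncut. Give the value $z_i$ to all segments of $R_i$ and of every $R_{e,l}$ with $e=(i,i')$. Claim (a) and Lemma 9 produce $y\in Y_q$ with $|\hat y|\le\sqrt2$ and
$$\Phi_1=0,\qquad\Phi_2+\Phi_3=O(m/H),\qquad\Phi_4\le k_0/S+O(1/H).$$
Hence $\Phi(y)\le k_0/S+\gamma/4$ for large $m$.

*Step 6. A small value gives a good cut.* Let $y\in Y_q$ satisfy $\Phi(y)\le3$. Then $\|y\|=O(1)$, and (T3) gives
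$$\sum_{\rm lines}\|r\|_2^2=O(q),\qquad\sum_{\Theta^2}|\hat y|^2=O(q^2).$$
For every real $v$, considering $|v|\le\varrho$ and $|v|>\varrho$ separately shows that
$$|v|\le C\varrho\sqrt{1-\cos(v/\varrho)}+v^2/\varrho .$$
Apply this inequality with Cauchy–Schwarz, (T3), and the bounds $\Phi_1,\Phi_2\le3$. We obtain

$$
\sum_{\rm lines}\zeta=O(q/\varrho),\qquad\sum_{\text{marked points of links}}|D|=O\big(S^2\sqrt{m/H}+q^2/\varrho\big)=o(S^2). \tag{11}
$$

Claim (b) now assigns a value to every segment. The total error at all marked points is
$$O\big(q^2\log q/\varrho+Sq/H^2\big)=O(S^2/m).$$

For a rectangle $R$, let $\Delta_R$ be the sum, over its squares, of the absolute difference between its horizontal and vertical segment values. By (11), $\sum_R\Delta_R=o(S^2)$. Let $v_R$ be the mean of the vertical segment values of $R$. By convexity, the horizontal values differ from $v_R$ by at most $\Delta_R$ in total over the squares of $R$. The vertical values then differ from $v_R$ by at most $2\Delta_R$.

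Consequently, at the marked points of all links and tests $(R,R')$, we may replace $\operatorname{Re}\hat y$ by $v_R$ and $\operatorname{Im}\hat y$ by $v_{R'}$ with total error $o(S^2)$. Every link has at least $S/2$ marked points, so (11) implies $\sum_{\text{links }(R,R')}|v_R-v_{R'}|=o(S)$. Summation along the paths gives
$$\sum_{e=(i,i')}|v_{R_{e,2m}}-v_{R_i}|=o(S).$$

Similarly, $\Phi_3\le3$ and Cauchy–Schwarz give $\sum_i|v_{R_i}-z_i|=o(S)$, where $z_i$ is an integer nearest to $v_{R_i}$. Partition the vertices by the parity of $z_i$. Each test has $S$ marked points, and hence
$$\Phi_4=\frac{\text{number of uncut edges}}S+o(1).$$
If every bipartition leaves at least $k_0+\gamma S$ edges uncut, it follows that $\Phi\ge k_0/S+3\gamma/4$ on all of $Y_q$ for large $m$.

*Step 7. Conclusion.* Apply Lemma 8 with $Z$ polynomial in $S$. The two cases remain separated by an additive gap of at least $\gamma/4$. Since $J_0\le m^C$ and $\log n\ge m$, the relative gap exceeds $(\log n)^{-c}$ for a suitable constant $c$. □

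## Appendix A. Classical facts

### A.1. Trigonometric polynomials

For the following facts, see [18].

**(T1)** The Fejér kernel $F_\nu(t)=\big(\sin(\nu t/2)/(\nu\sin(t/2))\big)^2$ has degree $\nu-1$. It equals $1$ at $0$ and vanishes at the other multiples of $2\pi/\nu$ in $\mathbb T$. Its translates by these multiples sum to $1$.

**(T2)** (Bernstein's inequality.) If $r$ has degree at most $\nu$, then $\|r'\|_1\le\nu\|r\|_1$ and $\|r'\|_\infty\le\nu\|r\|_\infty$.

**(T3)** If $r$ has degree at most $q$, the mean of $|r|^2$ over at least $q$ equispaced points is at most $3\|r\|_2^2$. Indeed, at most three frequencies can alias to each other.

**(T4)** Values $v_j$ at $2Q$ equispaced points $t_j$ are interpolated by $\sum_jv_jD_Q(t-t_j)$, where $D_Q(t)=\sin(Qt)\cot(t/2)/(2Q)$. This kernel has degree $Q$ and satisfies $|D_Q(t)|\le C/(1+Q|t|)$.

**(T5)** The de la Vallée Poussin mean of order $\nu$ has norm at most $3$ on $L^1$. It preserves frequencies of modulus at most $\nu$ and annihilates those of modulus at least $2\nu$.

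### A.2. Dynamic programming, routing, and hardness

**(F1)** Consider a sum of terms, possibly taking the value $+\infty$, in variables that have at most $X\ge2$ values each. Suppose that the nodes of a binary tree carry bags of at most $w$ variables, that the bags containing any given variable form a subtree, and that each term depends only on one bag. Then a minimizer can be found with $X^{O(w)}$ evaluations per term and $X^{O(w)}$ further operations per node [6].

**(F2)** (Beneš routing; see [15, section 3.2].) For every permutation $\sigma$ of $\{0,1\}^m$, one can find, in time polynomial in $2^m$, paths $z=z^0,z^1,\dots,z^{2m}=\sigma(z)$ with the following properties. The successive steps may change only positions $1,2,\dots,m,m,\dots,2,1$, respectively. For each $l$, the map $z\mapsto z^l$ is injective.

**(F3)** Graph 3-colorability is NP-hard. Under ETH, it cannot be decided in time $2^{o(S)}$ on graphs with $S$ vertices [14].

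**(F4)** There is a rational $\gamma\in(0,1)$ for which the following problem is NP-hard [5]. Given a graph of maximum degree $3$ on $S$ vertices and an integer $k_0$, distinguish whether some bipartition leaves at most $k_0$ edges uncut or every bipartition leaves at least $k_0+\gamma S$ edges uncut. By adding isolated vertices and halving $\gamma$, we may take $S$ to be a power of two.
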